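# Limit theorems for Laplacian eigenmaps and diffusion maps down to the connectivity scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting distribution of the rows of a spectral embedding built from $n$ random points on a $d$-dimensional manifold with bandwidth $\varepsilon\to0$. The only other condition on the bandwidth is $n\varepsilon^d/\log n\to\infty$. For $d\ge3$, each row fluctuates about a deterministic function of its position on the scale $(n\varepsilon^{d-2})^{-1/2}$. The limit is Gaussian, is tangent to the embedded manifold, and has an explicit variance. For every kernel in our class, the density normalization of diffusion maps strictly reduces this variance, while symmetric normalization inflates the noise by a factor of order $1/\varepsilon$. We also obtain a central limit theorem for eigenvalues of any multiplicity, in every dimension and over the same range of bandwidths. This proves a conjecture of Li, García Trillos, Li and Suchan in a stronger form and answers their question about repeated eigenvalues.

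## 1 Introduction

Many methods for analyzing high-dimensional data begin by joining nearby observations in a graph and representing each observation by its entries in a few eigenvectors of a graph Laplacian. Laplacian eigenmaps [4], diffusion maps [9] and spectral clustering [18, 20] all work in this way. When the data are sampled from a manifold, the eigenvectors approximate eigenfunctions of a weighted Laplace–Beltrami operator. Bounds on the error are known in several norms; see for example [1, 7, 8, 10, 11, 21], and see [3] for first-order expansions.

Much less is known about the distribution of the error, which is what one needs in order to compare two embeddings that converge at the same rate. Limit theorems for the spectrum of a kernel matrix [15] keep the bandwidth fixed. The limit theorem of [12] lets it vanish, but concerns the graph Laplacian applied to a given function. Row-wise limit theorems are available for random dot product graphs [2, 19], where the edges are conditionally independent and the signal has low rank. In a neighborhood graph all of the randomness comes from the positions of the points, and the relevant eigengaps are only a fraction $\varepsilon^2$ of the norm of the matrix.

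The closest earlier work is that of Li, García Trillos, Li and Suchan [16]. They showed that a simple eigenvalue of the unnormalized Laplacian is asymptotically normal about its mean when $n\varepsilon^{d+4}\gg\log^2n$, and they conjectured that $n\varepsilon^{d+2}\gg\log^2n$ suffices. They left open the case of repeated eigenvalues. They also asked whether the theorem extends to the range $(\log n/n)^{1/d}\ll\varepsilon\ll n^{-1/4}$, where one might hope to center at the continuum eigenvalue. To our knowledge, no limit law for the entries of the eigenvectors has been established at any vanishing bandwidth.

We obtain such a law for $d\ge3$, at all bandwidths above the connectivity scale $(\log n/n)^{1/d}$ and for the whole family of density normalizations. To first order, the noise in the embedding is what would result from moving each data point along the manifold by an isotropic Gaussian vector. The variance of this vector gives a coordinate-free comparison of normalizations. The same argument yields the eigenvalue limit theorem over the full range of bandwidths and for any multiplicity. It also shows that centering at the continuum eigenvalue fails in the proposed range when $d=2$ or $3$.

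Section 2 defines the embeddings and recalls the result of [16]. Section 3 states the limit theorems and outlines the argument. Section 4 compares normalizations, and Section 5 describes what remains open. The proofs are in the appendix.

## 2 Background and Setting

**Definition 1 (Sampling model).** Let $\mathcal M$ be a smooth, compact, connected $d$-dimensional submanifold of a Euclidean space, without boundary, with volume measure $dx$. Let $X,X_1,\dots,X_n$ be independent with a positive density $p\in C^2(\mathcal M)$. Let $\eta:[0,\infty)\to[0,\infty)$ be Lipschitz and supported in $[0,1]$, with $\eta(0)>0$. Put $K(z)=\eta(|z|)$ for $z\in\mathbb R^d$, normalize so that $\int K=1$, and let $c_K=\frac12\int z_1^2K(z)\,dz$. We assume throughout that
$$
\varepsilon=\varepsilon_n\to0,\qquad N:=n\varepsilon^d,\qquad N/\log n\to\infty. \tag{2.1}
$$

**Definition 2 (Graph Laplacians).** Fix $\alpha\in\mathbb R$ and put
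$$
K_{ik}=\varepsilon^{-d}\eta(|X_i-X_k|/\varepsilon),\qquad q_i=\frac1n\sum_kK_{ik},\qquad w_i=q_i^{-\alpha}.
$$
For $u,v\in\mathbb R^n$ define
$$
E(u,v)=\frac1{2n^2\varepsilon^2}\sum_{i,k}K_{ik}w_iw_k(u_i-u_k)(v_i-v_k),\qquad M(u,v)=\frac1n\sum_im_iu_iv_i. \tag{2.2}
$$
In the *unnormalized* case $m_i=1$, and we set $\gamma=1$. In the *random walk* case $m_i=n^{-1}\sum_kK_{ik}w_iw_k$, and we set $\gamma=2-2\alpha$. The eigenpairs of the graph Laplacian are the solutions of $E(\cdot,u)=\hat\lambda M(\cdot,u)$, ordered so that $\hat\lambda_1\le\hat\lambda_2\le\cdots$.

The random walk case gives Laplacian eigenmaps when $\alpha=0$ and the density-free diffusion map when $\alpha=1$. The continuum eigenproblem is
$$
\mathcal L\varphi:=-c_K\operatorname{div}(p^{2-2\alpha}\nabla\varphi)=\lambda p^\gamma\varphi .
$$
Fix an eigenvalue $\lambda=\lambda_{l+1}=\dots=\lambda_{l+s}>0$ of multiplicity $s$. Let $\Phi=(\varphi_1,\dots,\varphi_s)$ be a basis of its eigenspace, orthonormal in $L^2(p^\gamma dx)$. These functions are $C^2$ by Schauder theory. We regard $\Phi(x)$ as a row vector and $\nabla\Phi(x)$ as a $d\times s$ matrix. Bilinear forms act on vector-valued functions entrywise, so that $M(\Phi,\Phi)$ is an $s\times s$ matrix.

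**Definition 3 (Aligned embedding).** Let the columns of $\hat U\in\mathbb R^{n\times s}$ be $M$-orthonormal eigenvectors for $\hat\lambda_{l+1},\dots,\hat\lambda_{l+s}$. Let $O$ be the orthogonal factor in the polar decomposition of $M(\hat U,\Phi)$, and put
$$
U=\hat UO,\qquad \Lambda=O^\top\operatorname{diag}(\hat\lambda_{l+1},\dots,\hat\lambda_{l+s})\,O .
$$
We write $U_i$ for the $i$-th row of $U$, and $\Phi_n(x)=\mathbb E[U_1\mid X_1=x]$ for the mean embedding.

**Remark.** The matrix $O$ removes the ambiguity in the choice of basis, and it is a sign when $s=1$. We set $U=0$ and $\Lambda=0$ if $M(\hat U,\Phi)$ is singular or if one of the $s$ eigenvalues ties with another eigenvalue outside the group. This event has probability $O(n^{-k})$ for every $k$ (Appendix A). Off this event,
$$
M(U,U)=I,\qquad M(\Phi,U)\text{ is symmetric positive definite},\qquad E(\cdot,U)=M(\cdot,U)\Lambda. \tag{2.3}
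$$

### 2.1 The limit result for simple eigenvalues

We recall the result of [16] in our notation, for comparison only. Consider the unnormalized case with $\alpha=0$ and $s=1$. Suppose that $p$ has Hölder continuous second derivatives and that $n\varepsilon^{d+4}/\log^2n\to\infty$. Then $\sqrt n(\Lambda-\mathbb E\Lambda)$ is asymptotically normal with variance
$$
\operatorname{Var}\big(2c_K\,p(X)|\nabla\varphi_1(X)|^2-\lambda\varphi_1(X)^2\big). \tag{2.4}
$$
This bandwidth condition requires degrees larger than $n^{4/(d+4)}$. Condition (2.1) allows any degree growing faster than $\log n$.

## 3 Limit results for eigenvectors and eigenvalues

Let $K^{*k}$ denote the $k$-fold convolution of $K$, and define
$$
a_k=\frac1d\int_{\mathbb R^d}|z|^2K(z)K^{*k}(z)\,dz,\qquad
\sigma_\alpha^2=a_1+\sum_{k\ge2}\frac{2(1-\alpha)+(k-2)(1-\alpha)^2}{k}\,a_k. \tag{3.1}
$$
Since $0<a_k\le\|K^{*k}\|_\infty=O(k^{-d/2})$, the series converges when $d\ge3$.

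**Theorem 3.1.** *Let $d\ge3$ and fix $k\ge1$. The pairs*
$$
\Big(X_i,\ \sqrt{n\varepsilon^{d-2}}\,\big(U_i-\Phi_n(X_i)\big)\Big),\qquad i=1,\dots,k,
$$
*converge jointly in distribution to $k$ independent copies of*
$$
\Big(X,\ \frac{\sigma_\alpha}{\sqrt{p(X)}}\,Z^\top\nabla\Phi(X)\Big), \tag{3.2}
$$
*where, given $X$, the vector $Z$ is standard normal in the tangent space at $X$. Moreover $\sigma_\alpha>0$,*
$$
n\varepsilon^{d-2}\,\mathbb E|U_1-\Phi_n(X_1)|^2\to\sigma_\alpha^2\int_{\mathcal M}\|\nabla\Phi\|_F^2\,dx,
\qquad\text{and}\qquad \mathbb E|\Phi_n(X)-\Phi(X)|^2\to0 .
$$

The limit is thus a mixture of normals with covariances $\sigma_\alpha^2\,p(x)^{-1}\nabla\Phi(x)^\top\nabla\Phi(x)$. The fluctuations are smaller, by a factor $\varepsilon^2$, than those of the graph Laplacian applied to a fixed function [12].

For the eigenvalues, define the symmetric $s\times s$ matrix
$$
\iota(x)=(2-2\alpha)c_K\,p(x)^{1-2\alpha}\,\nabla\Phi(x)^\top\nabla\Phi(x)-\lambda\gamma\,p(x)^{\gamma-1}\,\Phi(x)^\top\Phi(x).
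$$

**Theorem 3.2.** *For every $d\ge1$,*
$$
\mathbb E\Big\|\sqrt n(\Lambda-\mathbb E\Lambda)-\frac1{\sqrt n}\sum_{j=1}^n\big(\iota(X_j)-\mathbb E\iota(X)\big)\Big\|_F^2\to0 .
$$
*Hence $\sqrt n(\Lambda-\mathbb E\Lambda)$ converges in distribution to a centered Gaussian symmetric matrix $\mathbf G$ with the covariance of $\iota(X)$.*

In the setting of Section 2.1 this gives the variance (2.4) under condition (2.1), which covers the range conjectured in [16]. For $s>1$ it describes the whole group $\hat\lambda_{l+1},\dots,\hat\lambda_{l+s}$, since these are the eigenvalues of $\Lambda$. The next result concerns the centering.

**Proposition 3.3.** *Consider the unnormalized case with $\alpha=0$, $s=1$ and $p\in C^\infty$. If $d=1$, assume also that $n\varepsilon^2\to\infty$. Then*
$$
\mathbb E\Lambda-\lambda=-\frac{\kappa+o(1)}{N}+O(\varepsilon^2)+o(n^{-1/2}),\qquad \kappa=\mathbb E|\nabla\varphi_1(X)|^2\sum_{k\ge1}\frac{a_k}k>0 .
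$$

Suppose that $\varepsilon\ll n^{-1/4}$. If $d=1$ and $\varepsilon\gg n^{-1/2}$, we may therefore replace $\mathbb E\Lambda$ by $\lambda$ in Theorem 3.2. If $d\in\{2,3\}$, then $N\ll\sqrt n$, and $\sqrt n(\Lambda-\lambda)\to-\infty$ in probability.

On the sphere, symmetry determines the form of both centerings.

**Corollary 3.4.** *Let $\mathcal M$ be the unit sphere in $\mathbb R^{d+1}$, $d\ge3$, with the uniform density.*

*(a) We have $\Phi_n=c_n\Phi$ for scalars $c_n\to1$. In the unnormalized case, Theorem 3.1 holds with $\Phi$ in place of $\Phi_n$.*

*(b) We have $\mathbb E\Lambda=\bar\lambda_nI$ for scalars $\bar\lambda_n$, and $\sqrt n(\hat\lambda_{l+j}-\bar\lambda_n)_{j\le s}$ converges in distribution to the ordered eigenvalues of $\mathbf G$.*

**Remark.** Take the first nonzero eigenvalue on the sphere, in the unnormalized case with $\alpha=0$. Then $\Phi(x)=\sqrt{d+1}\,x^\top$, so the embedding recovers each point up to an asymptotically Gaussian tangential error. Also $\iota(x)$ is a constant matrix minus a positive multiple of $xx^\top$. The difference between the extreme eigenvalues of $\mathbf G$ is then nonnegative and nonconstant, so the joint limit in (b) is not Gaussian.

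### 3.1 Proof sketch for Theorem 3.1 and Theorem 3.2

We compute the effect of inserting one point $y$ into the graph. The point creates edges, and it changes the degrees of its neighbors. In the coordinate $z=(x-y)/\varepsilon$, these two changes produce a source term in the eigenvalue equation proportional to
$$
b=zK-\alpha\,K*(zK). \tag{3.3}
$$
The response of the embedding at $x$ is approximately
$$
-\frac{\varepsilon}{Np(y)}\,h(z)^\top\nabla\Phi(y),\qquad\text{where }h-K*h=b .
$$
The profile $h$ is square integrable when $d\ge3$. Once we know that the error in this approximation is of smaller order in mean square, the Efron–Stein inequality shows that a centered row is asymptotically a sum of independent responses.

To control the error we need $L^r$ estimates for discrete gradients, with $r$ both above and below $2$. After each vertex is assigned a small cell of $\mathcal M$, the graph becomes a uniformly small perturbation of a deterministic kernel. Calderón–Zygmund estimates survive such a perturbation however slowly it vanishes. This is why (2.1) suffices.

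The combination of a variance inequality with small-contrast $L^r$ estimates comes from stochastic homogenization [5, 17]; see also [13]. The cell construction follows [7]. We handle repeated eigenvalues, as in [19], by an orthogonal alignment and an approximate commutation relation.

## 4 Subsequent Inference

### 4.1 Comparison of density normalizations

Different values of $\alpha$ estimate different maps $\Phi$, so their covariance matrices cannot be compared directly. However, (3.2) is the image under the differential of $\Phi$ of a displacement with law $\mathcal N(0,\sigma_\alpha^2I/p(x))$, and displacements can be compared.

The same comparison results from Chernoff information, which was used for block models in [19]. Suppose that $\nabla\Phi(x)$ has rank $d$, and let $t$ be a tangent vector. The Chernoff information between the limiting normal law at $x$ and its shift by $t^\top\nabla\Phi(x)$ is $p(x)|t|^2/(8\sigma_\alpha^2)$. It depends on the embedding only through $\sigma_\alpha^2$.

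**Proposition 4.1.** *Let $d\ge3$. The function $\alpha\mapsto\sigma_\alpha^2$ is a strictly convex quadratic, minimized at*
$$
\alpha_*=1+\frac{\sum_{k\ge2}a_k/k}{\sum_{k\ge2}(k-2)a_k/k}>1 .
$$
*In particular $a_1=\sigma_1^2<\sigma_{1/2}^2<\sigma_0^2=\sum_{k\ge1}a_k$.*

This follows at once from (3.1) and $a_k>0$. The normalization $\alpha=1$ was introduced to remove the sampling density from the limit operator [9]. Proposition 4.1 shows that it also reduces the noise, on every manifold and even when the density is uniform.

The gain can be large. For the Gaussian profile, which we use only as a numerical illustration since it is not compactly supported, (3.1) gives $\sigma_0^2/\sigma_1^2=2^{1+d/2}\{\zeta(d/2)-\zeta(1+d/2)\}$, with $\zeta$ the Riemann zeta function. This is about $7.2$ when $d=3$. Note also that $\iota\equiv0$ in the random walk case with $\alpha=1$, so those eigenvalues have variance $o(1/n)$.

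### 4.2 Comparison with the symmetric normalized Laplacian

The unnormalized and random walk Laplacians have the same $\sigma_\alpha^2$. The symmetric normalized Laplacian behaves differently. Its embedding has rows $V_i=\sqrt{q_i}\,U_i$, where $U$ is the random walk embedding with $\alpha=0$.

**Corollary 4.2.** *Let $d\ge3$ and $\bar q_n(x)=\mathbb E[q_1\mid X_1=x]$. Then*
$$
\sqrt{n\varepsilon^d}\,\big(V_1-\bar q_n(X_1)^{1/2}\,\Phi_n(X_1)\big)\overset{d}{\longrightarrow}\tfrac12\|K\|_2\,Z_0\,\Phi(X),
$$
*where $Z_0$ is a standard normal variable independent of $X$.*

This noise is radial, and it is larger than that of Theorem 3.1 by a factor of order $1/\varepsilon$. Scaling the rows to unit length, as in [18], removes it because $V_i/|V_i|=U_i/|U_i|$.

## 5 Summary and Conclusions

We have identified the fluctuations of graph Laplacian eigenvalues in all dimensions, and those of individual embedded points when $d\ge3$, at every bandwidth satisfying (2.1). The limiting variances order the usual normalizations in a way that does not depend on the manifold or the density.

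Several questions remain. For $d\le2$ and $\alpha\ne1$ the series (3.1) diverges, and we do not obtain a row-wise theorem in these dimensions. Outside symmetric examples we have not computed the bias $\Phi_n-\Phi$, so Section 4 compares noise and not total error. Manifolds with boundary and nearest neighbor graphs are not covered.

## A Gradient estimates

Throughout, $n$ is large, $r\in(1,\infty)$ is fixed, and $r^*$ is the conjugate exponent. Constants may depend on $\mathcal M,p,K,\alpha,\lambda$ and $r$.

### A.1 The graph as a perturbed kernel

Choose $\delta\to0$ with $N\delta^{d+2}/\log n\to\infty$. Partition $\mathcal M$ into the Voronoi regions of a maximal $\delta\varepsilon$-separated set. Each region has diameter at most $2\delta\varepsilon$ and volume of order $(\delta\varepsilon)^d$. Let $\mathcal G$ be the event that the number of sample points in every region is within a factor $1\pm\delta$ of its mean.

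By the Chernoff bound, $\mathbb P(\mathcal G^c)=O(n^{-k})$ for every $k$. Since $\eta(0)/N\le q_i\le C\varepsilon^{-d}$, both $U$ and $\Lambda$ are always bounded by a fixed power of $n$. The event $\mathcal G^c$ is therefore negligible in all expectations below, and we work on $\mathcal G$.

Cut each region into pieces of equal volume, one for each sample point in it, and let $Q_i$ be the piece assigned to $X_i$. Uniformly in $i$,
$$
\sup_{x\in Q_i}|x-X_i|=o(\varepsilon),\qquad n|Q_i|\,p(X_i)=1+o(1). \tag{A.1}
$$
Since $\eta$ is Lipschitz, (A.1) gives $q_i=p(X_i)+o(1)$ and $m_i=p(X_i)^{\gamma-1}+o(1)$.

We identify $v\in\mathbb R^n$ with the step function equal to $v_i$ on $Q_i$. For any function $v$ on $\mathcal M$, put
$$
Dv(x,x')=\frac{v(x)-v(x')}\varepsilon,\qquad d\pi=\varepsilon^{-d}\mathbf 1_{\{|x-x'|\le2\varepsilon\}}dx\,dx',\qquad\|v\|_{1,r}=\|v\|_r+\|Dv\|_{L^r(\pi)} .
$$
The forms (2.2) extend to functions on $\mathcal M$ as
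$$
E(u,v)=\tfrac12\iint W\,Du\,Dv\,d\pi,\qquad M(u,v)=\int m\,uv\,dx,
$$
where $W=\varepsilon^dK_{ik}w_iw_k/(n^2|Q_i||Q_k|)$ on $Q_i\times Q_k$ and $m=m_i/(n|Q_i|)$ on $Q_i$. With $W_0(x,x')=\eta(|x-x'|/\varepsilon)\,p(x)^{1-\alpha}p(x')^{1-\alpha}$, we have
$$
\|W-W_0\|_\infty\to0,\qquad\|m-p^\gamma\|_\infty\to0. \tag{A.2}
$$

If $u$ is a step function, then $E(u,v)$ and $M(u,v)$ depend only on the cell averages of $v$. If all cell averages of $v$ vanish, then $E(v,v)\ge c\varepsilon^{-2}\|v\|_2^2$. The extension thus adds no spectrum below a constant multiple of $\varepsilon^{-2}$.

The rest of this appendix applies to an arbitrary sequence of configurations satisfying (A.1). Its constants and $o(1)$ terms are therefore uniform on $\mathcal G$.

### A.2 Elementary inequalities

Let $\mathcal Sv(x)$ be the average of $v$ against a smooth bump of width $\varepsilon$ centered at $x$ and normalized to have integral one. Subtracting $v(x)$ under the integral and applying Jensen's inequality gives
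$$
\|v-\mathcal Sv\|_r\le C\varepsilon\|v\|_{1,r},\qquad\|\mathcal Sv\|_{W^{1,r}}\le C\|v\|_{1,r}. \tag{A.3}
$$
Conversely,
$$
\|v\|_{1,r}\le C\|v\|_{W^{1,r}},\qquad\|v\|_{1,r}\le C\varepsilon^{-1}\|v\|_r. \tag{A.4}
$$
These inequalities hold also on $\mathbb R^d$, and with $2\varepsilon$ replaced by any larger fixed multiple of $\varepsilon$ in the definition of $\pi$. Such a replacement therefore gives an equivalent norm.

By (A.3) and Rellich's theorem, a sequence bounded in $\|\cdot\|_{1,r}$ as $\varepsilon\to0$ has a subsequence converging in $L^r$ to an element of $W^{1,r}$. Likewise, by Ehrling's inequality, for each $\tau>0$ and all small $\varepsilon$,
$$
\|v\|_r\le\tau\|v\|_{1,r}+C_\tau\|v\|_1. \tag{A.5}
$$

Let $E_0$ be the form with kernel $W_0$. In normal coordinates at $x$, we have $|\exp_x(\varepsilon z)-x|=\varepsilon|z|+O(\varepsilon^3)$ for bounded $z$, and the volume density is $1+O(\varepsilon^2)$. Taylor expansion and (A.2) then give, for fixed $f\in C^2$,
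$$
E_0(f,v)=\int v\,\mathcal Lf+o(1)\|v\|_1,\qquad E(f,v)=\int v\,\mathcal Lf+o(1)\|v\|_{1,r}. \tag{A.6}
$$

### A.3 The $L^r$ estimate

**Proposition A.1.** *For all $u\in L^r(\mathcal M)$,*
$$
\|u\|_{1,r}\le C\Big(\sup_{\|v\|_{1,r^*}\le1}|E(u,v)|+\|u\|_r\Big).
$$

*Proof.* We first prove the inequality on $\mathbb R^d$ for the form $E_\flat(u,v)=\varepsilon^{-2}\langle u-K_\varepsilon*u,v\rangle$, where $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$. Put $f=u+\varepsilon^{-2}(u-K_\varepsilon*u)$, and normalize so that $|\langle f,v\rangle|\le\|v\|_{1,r^*}$ for all $v$. By (A.4),
$$
\|f\|_{W^{-1,r}}\le C,\qquad\|f\|_r\le C/\varepsilon .
$$

The function $k(\xi)=(1-\hat K(\xi))/|\xi|^2$ is smooth and positive, because $\hat K$ is radial and entire. Let $\chi$ be a smooth compactly supported function equal to one near the origin, and let $t=1+\varepsilon^2$. Then
$$
\hat u=\Big(\frac{\mu_1(\xi)}{1+|\xi|^2}+\varepsilon^2\mu_2(\varepsilon\xi)\Big)\hat f,\qquad
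\mu_1(\xi)=\frac{\chi(\varepsilon\xi)(1+|\xi|^2)}{1+|\xi|^2k(\varepsilon\xi)},\qquad\mu_2=\frac{1-\chi}{t-\hat K}.
$$
For every multi-index $\beta$ we have $|\partial^\beta\mu_1|\le C_\beta|\xi|^{-|\beta|}$, uniformly in $\varepsilon$. By Mikhlin's theorem [14], $\mu_1$ is a uniformly bounded multiplier on $L^r$. Next,
$$
\mu_2=(1-\chi)\Big(\frac1t+\frac{\hat K}{t^2}\Big)+\frac{(1-\chi)\hat K^2}{t^2(t-\hat K)} .
$$
All derivatives of $\hat K$ lie in $L^2\cap L^\infty$, and $t-\hat K$ is bounded below on the support of $1-\chi$. So the last term and all its derivatives are bounded in $L^1$. It follows that $\mu_2$ is the Fourier transform of a measure of bounded total variation.

We conclude that $u=u_1+u_2$ with $\|u_1\|_{W^{1,r}}\le C$ and $\|u_2\|_r\le C\varepsilon$. By (A.4), $\|u\|_{1,r}\le C$, which proves the flat case.

On $\mathcal M$, take a finite smooth partition of unity subordinate to balls of a small fixed radius $\theta$. Let $\zeta$ be one of its members, supported in $B(x_0,\theta)$. In normal coordinates at $x_0$, (A.2) and the Lipschitz property of $\eta$ give
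$$
\big|E(\zeta u,v)-p(x_0)^{2-2\alpha}E_\flat(\zeta u,v)\big|\le(C\theta+o(1))\|\zeta u\|_{1,r}\|v\|_{1,r^*}
$$
for functions $v$ on $\mathbb R^d$, with $C$ independent of $\theta$. Both forms are unchanged if $v$ is multiplied by a cutoff equal to one on $B(x_0,2\theta)$, which turns $v$ into a function on $\mathcal M$. We fix $\theta$ small enough to absorb the error in the flat inequality, and obtain
$$
\|\zeta u\|_{1,r}\le C\Big(\sup_{\|v\|_{1,r^*}\le1}|E(\zeta u,v)|+\|u\|_r\Big). \tag{A.7}
$$

The product rule for $D$ gives
$$
E_0(\zeta u,v)-E_0(u,\zeta v)=\tfrac12\iint W_0\,(u(x)+u(x'))\,D\zeta\,Dv\,d\pi-E_0(\zeta,uv).
$$
By (A.6), this is $O(\|u\|_r\|v\|_{1,r^*})$. Replacing $E_0$ by $E$ on the left costs $o(1)\|u\|_{1,r}\|v\|_{1,r^*}$. Insert these bounds in (A.7), sum over the partition of unity, and absorb the term $o(1)\|u\|_{1,r}$. ∎

Write $v\perp U$ when $M(v,U)=0$.

**Proposition A.2.** *For every $r\in(1,\infty)$ the following hold.*

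*(i) For each fixed $k$, $\hat\lambda_k\to\lambda_k$. Moreover (2.3) holds, $\Lambda\to\lambda I$, and $\|U-\Phi\|_{1,r}\to0$.*

*(ii) Let $u\perp U$ be scalar or row-vector valued, and let $\Gamma=\lambda I+o(1)$ be a matrix of matching size. Then*
$$
\|u\|_{1,r}\le C\sup\big\{|E(v,u)-M(v,u)\Gamma|:\ v\perp U,\ \|v\|_{1,r^*}\le1\big\}.
$$

*Proof.* The min–max principle and (A.6), applied to continuum eigenfunctions, give $\limsup\hat\lambda_k\le\lambda_k$. By Proposition A.1 and (A.5), the first $k$ normalized eigenvectors are bounded in every norm $\|\cdot\|_{1,r}$. Along subsequences they converge in $L^r$ to orthonormal functions. By (A.6) these are weak eigenfunctions, with the limiting eigenvalues. Hence $\liminf\hat\lambda_k\ge\lambda_k$, and every subsequential limit of $\hat U$ is a basis of the eigenspace of $\lambda$.

We next prove (ii), which involves only the span of $\hat U$. The term $M(v,u)(\Gamma-\lambda I)$ can be absorbed, so it suffices to treat scalar $u$ and $\Gamma=\lambda$. Suppose that along a sequence $\|u\|_{1,r}=1$ while the supremum tends to zero.

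The functional $E(\cdot,u)-\lambda M(\cdot,u)$ vanishes on the span of $\hat U$, and the projection onto this span is bounded in $\|\cdot\|_{1,r^*}$. So the supremum tends to zero even without the constraint on $v$. By (A.6), any subsequential $L^r$ limit of $u$ is a $W^{1,r}$ weak solution of $\mathcal Lu=\lambda p^\gamma u$, and by elliptic regularity it lies in the eigenspace. It is also orthogonal to the eigenspace, so it is zero. Proposition A.1 now gives $\|u\|_{1,r}\to0$, a contradiction.

Finally, write $\Phi=\hat UT+u$ with $T=M(\hat U,\Phi)$ and $u\perp\hat U$. By (A.6) and (ii), $\|u\|_{1,r}\to0$. Therefore $T^\top T\to I$, so $T$ is invertible and $T-O\to0$. This proves (i). ∎

## B The effect of one sample point

Put $y=X_n$. A prime denotes an object built from $X_1,\dots,X_{n-1}$, keeping the factors $1/n$ in Definition 2. On $\mathcal G$ these points satisfy the defining condition of $\mathcal G$ with tolerance $2\delta$. Appendix A therefore applies to them, with cells $Q_i'$ that do not depend on $y$. From now on, vectors indexed by $i<n$, including the restriction of $U$, are step functions on these cells. For a function $v$, the symbol $v_i$ denotes its average over $Q_i'$.

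We write $\bar O(1)$ for a random variable all of whose absolute moments on $\mathcal G$ are bounded, and $\bar o(1)$ if they all tend to zero.

Let $\bar v$ be the average of $v$ over $B(y,3\varepsilon)$, and define
$$
\tilde v(z)=\frac{v(\exp_y(\varepsilon z))-\bar v}\varepsilon,\qquad[v]_y^2=\varepsilon^{-d}\int_{B(y,3\varepsilon)}\big(v^2+\varepsilon^{-2}(v-\bar v)^2\big)dx .
$$
For $r\ge2$, Jensen's inequality gives
$$
[v]_y\le C\varepsilon^{-d/r}\|v\|_{1,r},\qquad\int_{\mathcal M}[v]_y^r\,dy\le C\|v\|_{1,r}^r. \tag{B.1}
$$
Define the row vector $\ell(v)$ by
$$
E'(v,U)-M'(v,U)\Lambda=-\ell(v)/n. \tag{B.2}
$$

**Lemma B.1.** *With $b$ as in (3.3), uniformly over $v\in L^2(\mathcal M)$,*
$$
\ell(v)=p(y)^{1-2\alpha}\Big(\int\tilde v\,b\,dz\Big)^{\!\top}\nabla\Phi(y)-\lambda\gamma\,p(y)^{\gamma-1}\,\bar v\,\Phi(y)+\bar o(1)[v]_y .
$$
*Moreover $M'(U,U)=I+\bar O(1)/n$ and $M'(\Phi,U)=M(\Phi,U)+\bar O(1)/n$, where $\Phi$ is evaluated at the sample points.*

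*Proof.* Let $e_k=U_k-\Phi(X_k)$ and
$$
\omega_j^2=|e_j|^2+\frac1{N\varepsilon^2}\sum_{k:\,|X_k-X_j|\le2\varepsilon}|e_k-e_j|^2 .
$$
By Jensen's inequality, (A.1) and Proposition A.2(i), we have $n^{-1}\sum_j\omega_j^r=o(1)$ on $\mathcal G$ for every $r\ge2$. Exchangeability gives $\omega_n=\bar o(1)$.

Extend $v$ to the $n$-th vertex by $v_n=\bar v$. By (2.3),
$$
\ell(v)=n(E-E')(v,U)-n(M-M')(v,U)\Lambda,
$$
where the forms are the finite sums (2.2). The first term equals
$$
\frac1{n\varepsilon^2}\sum_{k<n}K_{nk}w_nw_k(v_k-\bar v)(U_k-U_n)+\frac1{2n\varepsilon^2}\sum_{i,k<n}K_{ik}(w_iw_k-w_i'w_k')(v_i-v_k)(U_i-U_k).
$$
Since $q_i=q_i'+K_{in}/n$, we have
$$
w_iw_k-w_i'w_k'=-(\alpha+o(1))\,p(y)^{-2\alpha-1}(K_{in}+K_{kn})/n. \tag{B.3}
$$
Thus only the $O(N)$ points within $2\varepsilon$ of $y$ contribute to either sum.

By Cauchy–Schwarz, replacing $U$ by $\Phi$ costs at most $C\omega_n[v]_y$. Linearizing $\Phi$ at $y$, and replacing sums by integrals using (A.1), costs $o(1)[v]_y$. What remains is $p(y)^{1-2\alpha}g^\top\nabla\Phi(y)$, where
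$$
g=\int K(z)\tilde v(z)z\,dz-\alpha\iint K(z)K(z-z')(\tilde v(z)-\tilde v(z'))(z-z')\,dz\,dz' .
$$
In the double integral, the part containing $\tilde v(z)$ vanishes because $K$ is even. Hence $g=\int\tilde v\,b$.

For the second term,
$$
n(M-M')(v,U)=m_n\bar vU_n+\sum_{i<n}(m_i-m_i')v_iU_i .
$$
Here $m_i-m_i'$ is $O(1/N)$, and it vanishes unless $|X_i-y|\le2\varepsilon$. The total weight $m_n+\sum_{i<n}(m_i-m_i')$ is $1$ in the unnormalized case. In the random walk case it is $(2-2\alpha)p(y)^{1-2\alpha}+o(1)$, by (B.3). In both cases it equals $\gamma p(y)^{\gamma-1}+o(1)$.

Replacing $v_i$, $U_i$ and $\Lambda$ by $\bar v$, $\Phi(y)$ and $\lambda I$ costs $\bar o(1)[v]_y$, which proves the formula for $\ell$. The same expression for $M-M'$, with $U$ or $\Phi$ as first argument, gives the last two assertions. ∎

Decompose
$$
U=U'B+R,\qquad B=M'(U',U),\qquad R\perp U' .
$$
By Proposition A.2(i), $B=I+o(1)$ and $\|R\|_2\le C$. Equation (B.2) gives
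$$
E'(v,R)-M'(v,R)\Lambda=-\ell(v)/n\qquad\text{for all }v\perp U'. \tag{B.4}
$$
Since $|\ell(v)|\le\bar O(1)[v]_y$, Proposition A.2(ii) and (B.1) imply
$$
\|R\|_{1,2}\le\bar O(1)\,\varepsilon^{-d/2}/n=\bar O(1)/\sqrt{nN}. \tag{B.5}
$$

**Lemma B.2.** *We have $n(B-I)=\bar O(1)$ and $n(\Lambda-\Lambda')=\iota(y)+\bar o(1)$.*

*Proof.* The point $y$ is independent of $U'$, so (B.1) and Proposition A.2(i) give $[U'-\Phi]_y=\bar o(1)$. Also $\int b=0$ and $\int zb^\top=(2-2\alpha)c_KI$. Lemma B.1, applied to the columns of $U'$, therefore gives $\ell(U')=\iota(y)+\bar o(1)$.

Taking $v=U'$ in (B.2) yields the commutation relation $B\Lambda-\Lambda'B=\ell(U')/n$. Both $\Lambda$ and $\Lambda'$ equal $\lambda I+o(1)$, so
$$
\Lambda-\Lambda'=\frac{\iota(y)+\bar o(1)}n+o(1)\|B-I\|. \tag{B.6}
$$

It remains to bound $H=B-I$. In the rest of this proof $\Phi$ denotes the step function with values $\Phi(X_i)$. We have
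$$
M'(U,U)=B^\top B+M'(R,R),\qquad M'(\Phi,U)=M'(\Phi,U')B+M'(\Phi,R).
$$
By Lemma B.1 and (B.5), the first identity gives $H+H^\top=\bar O(1)/n+o(\|H\|)$. In the second, $M'(\Phi,U')=I+o(1)$ is symmetric, and the left side is symmetric up to $\bar O(1)/n$. Taking antisymmetric parts bounds $H-H^\top$. Together these give
$$
\|H\|\le\bar O(1)/n+C\|M'(\Phi,R)\|. \tag{B.7}
$$

Let $\theta$ be a member of an orthonormal eigenbasis of $\Lambda'$, with eigenvalue $\lambda'$, and fix $a\le s$. Let $v\perp U'$ be the step function solving
$$
E'(v,u)-\lambda'M'(v,u)=M'(\varphi_a,u)\qquad\text{for all }u\perp U' .
$$
By Proposition A.2, it exists and is bounded in every norm $\|\cdot\|_{1,r}$. It does not depend on $y$, so $[v]_y=\bar O(1)$ by (B.1). Taking $u=R\theta$ and using (B.4),
$$
M'(\varphi_a,R)\theta=-\ell(v)\theta/n+M'(v,R)(\Lambda-\Lambda')\theta .
$$
Thus (B.7) gives $\|H\|\le\bar O(1)/n+C\|\Lambda-\Lambda'\|$. Combining this with (B.6) proves both claims. ∎

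We now identify $R$. For an integer $L\ge1$, put
$$
h_L=\sum_{k=0}^{L-1}K^{*k}*b,\qquad\psi_L(x,y)=-\frac{\varepsilon^{1-d}}{p(y)}\,h_L\Big(\frac{\exp_y^{-1}x}\varepsilon\Big)^{\!\top}\nabla\Phi(y),
$$
where the term $k=0$ is $b$. The function $h_L$ is Lipschitz, compactly supported and equivariant under orthogonal maps. We set $\psi_L=0$ when $x$ is outside the normal chart at $y$. Note that $h_L-K*h_L=b-K^{*L}*b$.

**Lemma B.3.** *There are constants $\tau_L\to0$ such that, for each fixed $L$, the function $\Delta_L=U-U'-\psi_L(\cdot,y)/n$ satisfies*
$$
n\|\Delta_L\|_{1,2}\le(\tau_L+\bar o(1))\,\varepsilon^{-d/2}. \tag{B.8}
$$
*If $d\ge3$, it also satisfies*
$$
n\|\Delta_L\|_2\le(\tau_L+\bar o(1))\,\varepsilon^{1-d/2}. \tag{B.9}
$$

*Proof.* Let $R_L=\psi_L(\cdot,y)/n$. Fix $r\ge2$ and $v$ with $\|v\|_{1,r}\le1$. In the coordinate $z$, (A.2) and Hölder's inequality give
$$
nE'(v,R_L)=-p(y)^{1-2\alpha}\Big(\int\tilde v\,(b-K^{*L}*b)\Big)^{\!\top}\nabla\Phi(y)+o(\varepsilon^{-d/r}),
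$$
$$
n|M'(v,R_L)|\le C_L\,\varepsilon^{1-d/r}. \tag{B.10}
$$
By (A.3) and the embedding of $W^{1,r}$ in $L^{r_1}$ for some $r_1>r$, we also have $|\bar v|=o(\varepsilon^{-d/r})$.

We next bound the contribution of $K^{*L}*b$. Let $J(z)=\int_{|z|}^\infty t\eta(t)\,dt$, so that $zK=-\nabla J$. Then $K^{*L}*b=-\nabla K*g_L$, where $g_L=K^{*(L-1)}*(J-\alpha K*J)$. Since $\int\nabla K=0$,
$$
\Big|\int\tilde v\,(K^{*L}*b)\Big|=\Big|\iint\nabla K(z-z')(\tilde v(z)-\tilde v(z'))g_L(z')\,dz\,dz'\Big|\le C\|g_L\|_{r^*}\,\varepsilon^{-d/r}.
$$
Here $C$ does not depend on $L$, provided $n$ is large. Moreover $\|g_L\|_{r^*}\to0$, because $\|K^{*k}\|_1=1$, $\|K^{*k}\|_\infty\to0$ and $r^*>1$.

Combining these bounds with (B.4), Lemma B.1 and (B.1), we find for $v\perp U'$ that
$$
n\big|E'(v,R-R_L)-M'(v,R-R_L)\Lambda\big|\le(C\|g_L\|_{r^*}+\bar o(1))\,\varepsilon^{-d/r}.
$$
Let $u=R-R_L+U'M'(U',R_L)$. Then $u\perp U'$, and replacing $R-R_L$ by $u$ does not change the left side. Proposition A.2(ii) gives
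$$
n\|u\|_{1,r^*}\le(C\|g_L\|_{r^*}+\bar o(1))\,\varepsilon^{-d/r}. \tag{B.11}
$$

Now $\Delta_L-u=U'\{B-I-M'(U',R_L)\}$. By Lemma B.2, and by (B.10) with $r=4$ applied to the columns of $U'$,
$$
n\|\Delta_L-u\|_{1,2}\le\bar O(1)+C_L\varepsilon^{1-d/4}.
$$
This is negligible in (B.8), and also in (B.9) when $d\ge3$. So (B.8) follows from (B.11) with $r=2$.

For $d\ge3$, (A.3) and the Sobolev embedding $W^{1,2d/(d+2)}\subset L^2$ give
$$
\|u\|_2\le C\|u\|_{1,2d/(d+2)}+C\varepsilon\|u\|_{1,2}.
$$
Apply (B.11) with $r=2d/(d-2)$ to the first term and with $r=2$ to the second. Each gives the power $\varepsilon^{1-d/2}$, and (B.9) follows. ∎

## C Proofs of the limit results

We use the Efron–Stein inequality in the following form [6, Theorem 3.1]. If $F$ is a square integrable function of independent variables, and $F^{(j)}$ is any square integrable function of all of them except the $j$-th, then $\operatorname{Var}F\le\sum_j\mathbb E|F-F^{(j)}|^2$. For vectors and matrices we sum over entries.

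### C.1 Proof of Theorem 3.2

Let $F=\Lambda-n^{-1}\sum_j\iota(X_j)$, and let $F^{(j)}$ be the same quantity with $X_j$ deleted. By exchangeability and Lemma B.2,
$$
\operatorname{Var}F\le n\,\mathbb E\big\|\Lambda-\Lambda'-\iota(X_n)/n\big\|_F^2=o(1/n).
$$
This is the first assertion. The second follows from the central limit theorem, since $\iota$ is bounded. ∎

### C.2 Proof of Theorem 3.1

Fix $L$, and let $F=U_1-n^{-1}\sum_{j\ge2}\psi_L(X_1,X_j)$. Since $h_L$ is Lipschitz and compactly supported, (B.9) remains true when $\psi_L(\cdot,y)$ is replaced by the step function with values $\psi_L(X_i,y)$. Apply the Efron–Stein inequality conditionally on $X_1$. By exchangeability,
$$
\begin{aligned}
\mathbb E\big|F-\mathbb E[F\mid X_1]\big|^2&\le(n-1)\,\mathbb E\big|U_1-U_1'-\psi_L(X_1,y)/n\big|^2\\
&=\mathbb E\sum_{i<n}\big|U_i-U_i'-\psi_L(X_i,y)/n\big|^2\le\frac{C\tau_L^2+o(1)}{n\varepsilon^{d-2}} .
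\end{aligned}
$$
Thus, for each $i$, the vector $\sqrt{n\varepsilon^{d-2}}\,(U_i-\Phi_n(X_i))$ is within $C\tau_L+o(1)$ in $L^2$ of
$$
Y_{i,L}=\frac{\varepsilon^{d/2-1}}{\sqrt n}\sum_{j\ne i}\Big(\psi_L(X_i,X_j)-\int\psi_L(X_i,y)\,p(y)\,dy\Big). \tag{C.1}
$$

Condition on distinct values $x_1,\dots,x_k$ of $X_1,\dots,X_k$. Each scaled summand in (C.1) is $O(N^{-1/2})$, so those with $j\le k$ can be discarded. The remaining ones are independent across $j$. Equivariance gives $\int h_Lh_L^\top=d^{-1}\|h_L\|_2^2\,I$, and therefore, uniformly in $x$,
$$
\varepsilon^{d-2}\int\psi_L(x,y)^\top\psi_L(x,y)\,p(y)\,dy\to\frac{\|h_L\|_2^2}{d\,p(x)}\nabla\Phi(x)^\top\nabla\Phi(x).
$$
The means $\int\psi_L(x,y)p(y)\,dy$ are $O(\varepsilon)$. The functions $\psi_L(x_i,\cdot)$ eventually have disjoint supports, so the cross-covariances tend to zero. Lindeberg's theorem shows that the pairs $(X_i,Y_{i,L})$ have the limit stated in the theorem, with $\|h_L\|_2^2/d$ in place of $\sigma_\alpha^2$. Their second moments converge as well.

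It remains to let $L\to\infty$. We have $\hat h_L=\hat b\,(1-\hat K^L)/(1-\hat K)$ and $|\hat b|=|\nabla\hat K|\,|1-\alpha\hat K|$. The function $|\nabla\hat K|/(1-|\hat K|)$ is $O(1/|\xi|)$ near the origin and square integrable away from it, so it lies in $L^2$ when $d\ge3$. By dominated convergence,
$$
\frac{\|h_L\|_2^2}d\to\frac1{d(2\pi)^d}\int|\nabla\hat K|^2\Big(1+\frac{(1-\alpha)\hat K}{1-\hat K}\Big)^2d\xi>0. \tag{C.2}
$$
Plancherel's identity gives, for $k\ge1$,
$$
\frac1{d(2\pi)^d}\int|\nabla\hat K|^2\hat K^{k-1}=\frac1{kd(2\pi)^d}\int\nabla\hat K\cdot\nabla(\hat K^k)=\frac{a_k}k. \tag{C.3}
$$
The squared factor in (C.2) equals $1+\sum_{k\ge2}\{2(1-\alpha)+(k-2)(1-\alpha)^2\}\hat K^{k-1}$. The same domination permits termwise integration, so the limit in (C.2) is $\sigma_\alpha^2$.

Letting first $n\to\infty$ and then $L\to\infty$ proves the convergence in distribution and the convergence of second moments. Finally, $\mathbb E|\Phi_n(X)-\Phi(X)|^2\le\mathbb E|U_1-\Phi(X_1)|^2\to0$ by Proposition A.2(i). ∎

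### C.3 Proof of Proposition 3.3

Write $\varphi=\varphi_1$ and
$$
f(x,y)=\varepsilon^{-d-2}\eta(|x-y|/\varepsilon)(\varphi(x)-\varphi(y)).
$$
We have $|\exp_x(t)-x|^2=|t|^2+P_x(t)+O(|t|^5)$ for a quartic form $P_x$. So $\eta(|\exp_x(\varepsilon z)-x|/\varepsilon)$ equals $K(z)+O(\varepsilon^2)$, and its odd part in $z$ is $O(\varepsilon^3)$. Since $p$ and $\varphi$ are smooth, Taylor expansion gives $\mathbb Ef(x,X)=\lambda\varphi(x)+O(\varepsilon^2)$ uniformly in $x$.

Let $S=n^{-1}\sum_i\varphi(X_i)U_i$. By (2.3), $S\Lambda=n^{-2}\sum_{i\ne k}f(X_i,X_k)U_i$, so
$$
\mathbb E[S\Lambda]=(1-1/n)\,\mathbb E[f(X_1,y)U_1].
$$
Split $U_1=U_1'+(U_1-U_1')$. The pair $(X_1,U_1')$ is independent of $y$, and $\mathbb E|U_1-U_1'|=o(n^{-1/2})$ by (B.5) and Lemma B.2. With $v=U-U'$, it follows that
$$
\mathbb E[S(\Lambda-\lambda)]=\mathbb E[T_1+T_2]+O(\varepsilon^2)+o(n^{-1/2}), \tag{C.4}
$$
where
$$
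T_1=\frac1n\sum_{i<n}f(X_i,y)(v_i-\bar v),\qquad T_2=\frac{\bar v}n\sum_{i<n}f(X_i,y).
$$

As in Lemma B.1, $T_1=p(y)(\int\tilde v\,zK)^\top\nabla\varphi(y)+o(1)[v]_y$. By (B.1) and (B.8), replacing $v$ by $\psi_L(\cdot,y)/n$ costs at most $C(\tau_L+\bar o(1))/N$. By (C.3), which holds in every dimension, $d^{-1}\int h_L\cdot zK=\sum_{k\le L}a_k/k$. Letting $n\to\infty$ and then $L\to\infty$ gives $N\,\mathbb ET_1\to-\kappa$.

To bound $T_2$, let $\beta$ equal $1/\varepsilon$, $\log(1/\varepsilon)$ or $1$ according as $d=1$, $d=2$ or $d\ge3$. Then (A.3) and the Sobolev inequalities give
$$
|\bar v|\le C\varepsilon^{1-d/2}\beta^{1/2}\|v\|_{1,2}.
$$
For $d=2$ we use $\|\cdot\|_r\le C\sqrt r\,\|\cdot\|_{W^{1,2}}$ with $r=\log(1/\varepsilon)$. By (B.5) and Lemma B.2, it follows that $|\bar v|\le\bar O(1)\,\varepsilon\beta^{1/2}/N$.

Given $y$, the average $n^{-1}\sum_{i<n}f(X_i,y)$ has bounded mean and variance $O(\varepsilon^{-2}N^{-1})$. By Cauchy–Schwarz and our assumptions,
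$$
N\,\mathbb E|T_2|\le C\big(\varepsilon\beta^{1/2}+(\beta/N)^{1/2}\big)\to0 .
$$

Finally, $S=1+o(1)$ on $\mathcal G$, and $\operatorname{Var}\Lambda=O(1/n)$ by Theorem 3.2. The left side of (C.4) is therefore $(1+o(1))(\mathbb E\Lambda-\lambda)+o(n^{-1/2})$, which completes the proof. ∎

### C.4 Proof of Corollary 3.4 and Corollary 4.2

On the sphere, $\Phi$ is a basis of the spherical harmonics of one degree. For $g\in O(d+1)$ we have $\Phi(gx)=\Phi(x)\rho_g$, where the matrices $\rho_g$ are orthogonal and act irreducibly. Applying $g$ to the sample leaves the graph unchanged, and replaces $U$ by $U\rho_g$ and $\Lambda$ by $\rho_g^\top\Lambda\rho_g$.

The symmetric matrix $\mathbb E\Lambda$ thus commutes with every $\rho_g$, so it is scalar. Part (b) follows from Theorem 3.2 and the continuity of ordered eigenvalues.

Similarly $\Phi_n(gx)=\Phi_n(x)\rho_g$. The vectors fixed by the stabilizer of $x$ are the multiples of $\Phi(x)$, by the uniqueness of zonal harmonics. Hence $\Phi_n=c_n\Phi$, and $c_n\to1$ by Theorem 3.1. In the unnormalized case $\mathbb E|\Phi(X)|^2=s$, and
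$$
s+o(1/n)=\mathbb E|U_1|^2=c_n^2s+O\big((n\varepsilon^{d-2})^{-1}\big).
$$
So $\sqrt{n\varepsilon^{d-2}}\,(c_n-1)\to0$, which proves (a).

For Corollary 4.2, Lindeberg's theorem shows that, given $X_1=x$, the variable $\sqrt N(q_1-\bar q_n(x))$ converges to $\mathcal N(0,p(x)\|K\|_2^2)$. Since $\bar q_n(x)\to p(x)$, the delta method shows that $\sqrt N(q_1^{1/2}-\bar q_n(x)^{1/2})$ converges to $\mathcal N(0,\|K\|_2^2/4)$. By Theorem 3.1, $\sqrt N(U_1-\Phi_n(X_1))\to0$ and $\Phi_n(X_1)\to\Phi(X_1)$ in probability. The claim follows from Slutsky's theorem. ∎
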